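# PHYSICS-INFORMED LEARNING WITHOUT HARM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A physics loss helps when its equations are right and can be worse than no physics when they are wrong. We call a learner *harmless* if its expected squared error never exceeds that of the data-only least-squares fit, whatever the true solution. We determine the cost of this guarantee under Gaussian noise in dimension $n$.

Tuning the physics weight is not enough. For a nonconvex solution family at small noise, shrinking toward the best-fitting equation by an amount that depends on its misfit is harmless only if the amount is zero. Nevertheless, every physics-informed learner has a harmless counterpart. On any given ball of polynomial radius, its risk is larger by at most a factor $1+\widetilde O(n^{-1/2})$ and a negligible additive term. Nothing is assumed about the equations, the architecture, or the optimizer. For solution sets of radius $D\ge n^9$ in noise units, the worst-case additive cost is exactly of order $\min\{n,\sqrt n\log D\}$.

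Against an arbitrary data-only learner, any fixed harm tolerance is compatible with the parametric rate of a finite-dimensional family, up to a logarithm. We also give two explicit harmless rules, one of which attains the optimal worst-case cost for Bayesian learners.

## 1 INTRODUCTION

Physics-informed learning adds the residual of a governing equation to a data loss (Raissi et al., 2019). When the equation is uncertain, the compatibility training of Anonymous (2027) uses the smallest residual over a family $\mathcal U$:

$$\mathcal J_{\rm comp}(v)=\mathcal L_{\rm data}(v)+\lambda\min_{\mu\in\mathcal U}\|R_\mu(v)\|^2 .$$

That work proves local recovery when the family contains the true equation. Its experiments address a further question through the *harm threshold*, the first tested mismatch at which a method falls more than 2% behind data-only training. Its theory does not rule out harm, and its error bound grows with the distance from the truth to the family.

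A practitioner rarely knows this distance. The useful guarantee is therefore that physics never hurts, even when every equation in the family is wrong. Ignoring physics achieves this trivially. This paper asks whether one can have the guarantee and still keep the full benefit of correct physics.

Stein shrinkage gives harmless rules for subspaces, convex sets, and finite collections of targets. Solution sets of uncertain equations are generally curved, and the best learners for them can be discontinuous. We show that neither feature is an obstacle. To our knowledge, no earlier result gives exact harmlessness together with the optimal leading constant for arbitrary bounded sets. App. B discusses the closest work.

**Contributions.** First, we prove that profiling over a nonconvex family cannot be tuned into a harmless rule (Sec. 2). Second, our main theorem gives every learner a harmless counterpart, and a matching lower bound determines the order of the cost (Secs. 3.1 and 3.2). Third, we treat arbitrary data-only baselines without holding out observations (Sec. 3.3). Fourth, we give explicit harmless losses with finite-sample guarantees (Sec. 4).

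## 2 HARM FROM PROFILING

We observe

$$Y=u+\xi,\qquad \xi\sim N(0,\Sigma),\qquad u\in\mathbb R^n,\quad n\ge3,$$

where $\Sigma\succ0$ is known. The vector $Y$ may list $n$ sensor readings of the true solution. It may also hold the least-squares coefficients in an $L^2$-orthonormal basis of a linear predictor class containing the truth. In that case Euclidean error is $L^2$ error over the whole domain.

A *learner* is any measurable map $f:\mathbb R^n\to\mathbb R^n$, with

$$\operatorname{Risk}(u,f)=\mathbb E\|f(Y)-u\|^2 .$$

Randomized training is covered, since averaging over the seed cannot increase risk. The data-only fit $f(Y)=Y$ has risk $T=\operatorname{tr}\Sigma$. A learner is **harmless** if $\operatorname{Risk}(u,f)\le T$ for every $u\in\mathbb R^n$.

Let $S\subset\mathbb R^n$ be the set of solutions of the equations in the family. Write $d(y)=\operatorname{dist}(y,S)$, and let $\Pi_Sy$ be a nearest point. In this section we measure the residual in the prediction norm, so the compatibility loss is $d(v)^2$. For a linear equation, this means preconditioning the residual by the solution operator.

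We let the weight be any measurable function $\lambda:[0,\infty)\to[0,\infty]$ of the observed misfit. Minimizing $\|Y-v\|^2+\lambda(d(Y))\,d(v)^2$ gives

$$f_\lambda(Y)=\frac{Y+\lambda(d(Y))\,\Pi_SY}{1+\lambda(d(Y))}.$$

**Theorem 1 (No harmless weight for a nonconvex family).** *Let $S$ be compact and nonconvex, with Hausdorff dimension less than $n-1$. Let $\Sigma=\sigma^2I$. There is $\sigma_0(S)>0$ such that, for $\sigma<\sigma_0(S)$, the learner $f_\lambda$ is harmless only if $f_\lambda(Y)=Y$ almost surely.*

Nonconvexity is essential. If $S$ is convex of dimension $p\le n-3$, then $\operatorname{div}\Pi_S\le p$. Stein's formula then shows that the weight $\lambda/(1+\lambda)=\min\{1,(n-p-2)\sigma^2/d^2\}$ is harmless. In the nonconvex case, the harm arises where noise makes the selected equation jump.

## 3 HARMLESS LEARNERS AND THEIR COST

From here on we choose units with $\|\Sigma\|_{\rm op}=1$. The letters $c,C,n_0$ denote positive absolute constants.

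### 3.1 Every Learner Has a Harmless Counterpart

**Theorem 2 (Harmless conversion).** *Let $f$ be any learner and let $B$ be a ball of radius $D\ge1$. Put*

$$L=20\log\big(nD\operatorname{cond}\Sigma\big),\qquad \varepsilon=48\,L\log n\;\frac{\|\Sigma\|_F}{\operatorname{tr}\Sigma}.$$

*(a) There is a harmless learner $f'$ with*
$$\operatorname{Risk}(u,f')\le\operatorname{Risk}(u,f)+CL\|\Sigma\|_F\qquad\text{for all }u\in B.$$

*(b) If $\varepsilon\le1$, there is a harmless learner $f'$ with*
$$\operatorname{Risk}(u,f')\le(1+\varepsilon)\operatorname{Risk}(u,f)+Cn^{-2}\qquad\text{for all }u\in B.$$

For $\Sigma=I$ we have $\varepsilon=O(\log(nD)\log n/\sqrt n)$. The comparison is pointwise, so $f'$ inherits the accuracy of $f$ under exact, approximate, and partly correct physics alike. Harmlessness holds on all of $\mathbb R^n$, with no remainder.

The proof reduces the theorem to a statement about Fisher information. Under a prior, the largest average gain over the data-only fit is the Fisher information of the law of $Y$. Requiring harmlessness amounts to letting an adversary add any amount of prior mass anywhere. Lemma 2 shows that added mass destroys very little Fisher information. The resulting learner is obtained by duality and is not explicit.

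### 3.2 The Exact Order of the Cost

Let $\mathfrak M(S)=\inf_f\sup_{u\in S}\operatorname{Risk}(u,f)$. This is the best guarantee for a learner that trusts the family completely. Let $\mathfrak M_0(S)$ be the same infimum over harmless learners.

**Theorem 3 (Lower bound).** *Let $\Sigma=I$, $n\ge n_0$, and $D\ge n^9$. There is a finite set $S$ in a ball of radius $D$ with the following property. Every learner $f$ with $\sup_{u\in\mathbb R^n}\operatorname{Risk}(u,f)\le n+D^{-2}$ satisfies*

$$\sup_{u\in S}\operatorname{Risk}(u,f)\ge\mathfrak M(S)+c\min\{n,\sqrt n\log D\}.$$

We apply Theorem 2 to nearly minimax learners and note that $\mathfrak M_0(S)\le n$. This gives the following result.

**Corollary 1 (The cost of harmlessness).** *Let $\Sigma=I$, and let $S$ range over the nonempty subsets of a ball of radius $D\ge1$. For $n\ge n_0$ and $D\ge n^9$,*

$$\sup_S\big[\mathfrak M_0(S)-\mathfrak M(S)\big]\asymp\min\{n,\sqrt n\log D\}.$$

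*If $n\to\infty$ and $\log D=o(\sqrt n/\log n)$, then $\mathfrak M_0(S)=(1+o(1))\,\mathfrak M(S)+O(n^{-2})$ uniformly in $S$.*

Thus the worst-case cost is negligible compared with the data-only risk exactly when $\log D=o(\sqrt n)$.

### 3.3 Arbitrary Data-Only Baselines

The data-only baseline may be a kernel smoother or a neural network. Some tolerance is then necessary, because an admissible baseline cannot be improved at one point without a loss at another. A small tolerance is enough.

**Theorem 4 (Protection of any baseline).** *Let $\Sigma=I$ and $0<\eta\le1/2$, and let $f_0$ be any learner.*

*(a) For any solutions $s_1,\dots,s_N$, there is a learner $f'$ such that, for all $u$,*
$$\operatorname{Risk}(u,f')\le\min\Big\{(1+\eta)\operatorname{Risk}(u,f_0)+\eta,\ \ \min_j\|u-s_j\|^2+\frac C\eta\log\frac N\eta\Big\}.$$

*(b) For any learner $f_1$, there is a learner $f'$ such that, for all $u$,*
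$$\operatorname{Risk}(u,f')\le\min\Big\{\operatorname{Risk}(u,f_0)+\eta,\ \ \operatorname{Risk}(u,f_1)+C\sqrt n\log\frac n\eta\Big\}.$$

Each learner on the right uses all of the data at the original noise level. The 2% criterion of Anonymous (2027) corresponds roughly to $\eta=0.04$ in squared error.

Part (a) does not depend on $n$. Suppose that $\mathcal U$ lies in a ball of radius $\rho$ in $\mathbb R^p$ and that the solution is $\Lambda$-Lipschitz in $\mu$. Then $S$ has an $\alpha$-net of size $N$ with

$$\log N\le p\log(1+2\Lambda\rho/\alpha).\tag{1}$$

Taking $\alpha=1$ gives risk $O(p\log(2+\Lambda\rho))$ on the family at any fixed tolerance. Identifiability of $\mu$ is not needed.

The cost in part (b) has the optimal order for $e^{-\sqrt n}\le\eta\le n^{-18}$ and large $n$. This follows from Theorem 3 with $f_0(Y)=Y$ and $D=\eta^{-1/2}$.

## 4 HARMLESS-LOSS DESIGN

We now give explicit rules for $\Sigma=I$. Each takes one gradient step from the data-only fit, $f(Y)=Y-\nabla\Phi(Y)$, on a loss $\Phi$ that averages over equations.

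### 4.1 A Soft Profile

Choose solutions $s_1,\dots,s_N$ and positive weights $w_j$ that sum to one. Define

$$\Phi(y)=-2\log\sum_jw_j\|y-s_j\|^{-(n-2)/2}.$$

The gradient step averages James–Stein estimates:

$$f_{\rm soft}(Y)=Y-(n-2)\sum_jq_j\frac{Y-s_j}{\|Y-s_j\|^2},\qquad q_j\propto w_j\|Y-s_j\|^{-(n-2)/2},\quad\sum_jq_j=1 .$$

**Theorem 5 (Harmless oracle inequality).** *For every $u$ and $j$, with $\Delta_j=\|u-s_j\|$,*

$$\operatorname{Risk}(u,f_{\rm soft})\le n-\frac{(n-2)^2\,w_j^{4/(n-2)}}{n-2+\Delta_j^2}\le\frac{n\Delta_j^2}{n+\Delta_j^2}+4\log\frac1{w_j}+2 .$$

The first bound is below $n$ at every mismatch. The term $n\Delta_j^2/(n+\Delta_j^2)$ is the risk of shrinking toward $s_j$ with the fixed weight that an oracle would choose. The rule itself has no physics weight to tune.

The map $\Delta\mapsto n\Delta^2/(n+\Delta^2)$ is $\sqrt n$-Lipschitz. Uniform weights on the net in (1), with $\alpha=n^{-1/2}$, therefore give

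$$\operatorname{Risk}(u,f_{\rm soft})\le\min\Big\{n,\ \frac{n\,d(u)^2}{n+d(u)^2}+4p\log\big(1+2\Lambda\rho\sqrt n\big)+3\Big\}.$$

In this bound, correction modes are charged linearly and the uncertainty radius only logarithmically.

### 4.2 Bayesian Learners

A prior on equations induces a prior $\pi$ on solutions. Add an independent discrepancy $N(0,tI)$ and put Lebesgue measure on $t>0$. The posterior mean $f_\pi$ is then the gradient step for

$$\Phi=-\log M,\qquad M=\int_1^\infty\pi*N(0,sI)\,ds .$$

**Theorem 6 (An explicit rule with optimal cost).** *Let $\pi$ be any probability measure on a ball of radius $D\ge1$. Then $f_\pi$ is harmless, and*

$$\int\operatorname{Risk}(u,f_\pi)\,d\pi\le\inf_f\int\operatorname{Risk}(u,f)\,d\pi+C\sqrt n\log(nD).$$

The harmlessness of such mixtures is classical (Stein, 1981; George, 1986). Our contribution is the comparison with the unrestricted Bayes risk for every prior. The proof of Theorem 3 exhibits a prior for which every harmless learner pays $c\min\{n,\sqrt n\log D\}$.

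## 5 CONCLUSION

Under Gaussian noise in high dimension, protection against wrong physics costs almost none of the benefit of correct physics. This holds for every family of moderate radius, and the worst-case cost has a sharp order. Shrinking toward one selected equation cannot provide the protection for nonconvex families at small noise. Averaging over equations with heavy-tailed weights can.

## REFERENCES

Anonymous. Unbiased physics losses under model uncertainty. Under review at ICLR, 2027.

T. Armstrong, P. Kline, and L. Sun. Adapting to misspecification. *Econometrica*, 2025.

P. Bellec. Optimal bounds for aggregation of affine estimators. *Ann. Statist.*, 2018.

P. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.

J. Berger. Bayesian robustness and the Stein effect. *J. Amer. Statist. Assoc.*, 1982.

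P. Bhagwat, W. Strawderman, and E. George. Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717, 2026.

P. Bickel. Parametric robustness: small biases can be worthwhile. *Ann. Statist.*, 1984.

L. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 1971.

A. Dalalyan and J. Salmon. Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.*, 2012.

N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

E. George. Minimax multiple shrinkage estimation. *Ann. Statist.*, 1986.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

J. Hodges and E. Lehmann. The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, 1952.

A. Ingber, R. Zamir, and M. Feder. Finite-dimensional infinite constellations. *IEEE Trans. Inf. Theory*, 2013.

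L. Janson, W. Fithian, and T. Hastie. Effective degrees of freedom: a flawed metaphor. *Biometrika*, 2015.

S. Kuriki and A. Takemura. Shrinkage estimation towards a closed convex set with a smooth boundary. *J. Multivariate Anal.*, 2000.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

G. Leung and A. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory*, 2006.

A. Nemirovski. *Topics in Non-Parametric Statistics*. Saint-Flour lecture notes, 2000.

G. Poltyrev. On coding without restrictions for the AWGN channel. *IEEE Trans. Inf. Theory*, 1994.

M. Raissi, P. Perdikaris, and G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.*, 2019.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.

Y. Wang. SPADE: Structure-prior adaptive decision estimation. arXiv:2606.23219, 2026.

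## A NOTATION

Let $\varphi$ be the noise density and put $Z=\|\xi\|^2-T$. Then $\mathbb EZ=0$ and $\mathbb EZ^2=2\|\Sigma\|_F^2$.

For a finite measure $\pi$ of mass $|\pi|$, write $m=\pi*\varphi$. Let $\bar u(y)$ be the posterior mean and $V(y)$ the trace of the posterior covariance. Define

$$r(\pi)=\inf_f\int\operatorname{Risk}(u,f)\,d\pi=\int mV,\qquad I(m)=\int\frac{\|\Sigma\nabla m\|^2}{m}.$$

Differentiating $\varphi$ gives $\bar u-y=\Sigma\nabla\log m$ and

$$A:=\frac{\operatorname{div}(\Sigma^2\nabla m)}m=\mathbb E[Z\mid Y=y],\qquad G:=\|\bar u-y\|^2=T+A-V.\tag{2}$$

Integrating the second identity gives the identity of Brown (1971):

$$r(\pi)=T|\pi|-I(m).\tag{3}$$

For $\Sigma=I$ we also have $\Delta\log m=V-n$. Stein's formula (Stein, 1981) states that $y\mapsto y+g(y)$ has risk $n+\mathbb E[2\operatorname{div}g+\|g\|^2]$. It applies when $g$ is weakly differentiable and both $\|g\|^2$ and $\nabla g$ are integrable under the law of $Y$. For $g=2\nabla\log\psi$, the risk is $n+4\,\mathbb E[\Delta\psi/\psi]$.

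## B RELATED WORK

**Imperfect physics.** Anonymous (2027) proves local bounds for compatibility training and measures harm empirically. Doumèche (2026) derives minimax rates when a given linear equation holds approximately. Wang (2026) uses James–Stein shrinkage toward a linear structural prior and proves an oracle inequality. Our results allow arbitrary nonlinear families.

**Restricted risk.** Optimizing performance on a model subject to a global risk bound goes back to Hodges & Lehmann (1952). Berger (1982), Bickel (1984), and Armstrong et al. (2025) study this problem for Gaussian priors and parametric restrictions. Berger observed that the Stein effect can make the bound inexpensive. Corollary 1 determines its worst-case cost over all sets of a given large radius.

**Shrinkage targets.** Harmless rules are known for convex targets (Kuriki & Takemura, 2000) and for multiple targets (George, 1986; Bhagwat et al., 2026). These constructions do not show that an arbitrary learner can be matched. Theorem 5 combines George's mixing idea, applied to square roots of marginals, with the weighting argument of Leung & Barron (2006).

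**Aggregation.** Sharp oracle inequalities without sample splitting are known for affine estimators (Dalalyan & Salmon, 2012; Bellec, 2018). Bellec & Zhang (2021) treat Lipschitz estimators. Sample cloning (Nemirovski, 2000) handles arbitrary estimators, but compares against their risks at a higher noise level. Theorem 4 needs neither regularity nor added noise.

**Borrowed techniques.** Lemma 1 is the standard minimax argument. The proof of Theorem 1 uses the unbounded degrees of freedom of nonconvex projections (Janson et al., 2015). The set in Theorem 3 is a random constellation near capacity (Poltyrev, 1994; Ingber et al., 2013). Identity (9) is a form of the I–MMSE relation (Guo et al., 2005).

## C PROOFS OF FORMAL STATEMENTS

### C.1 Harm from Profiling

*Proof of Theorem 1.* We construct a prior under which every nonzero weight increases the average risk.

**A nonconvex face.** For a unit vector $e$, let $F_e$ be the set of maximizers of $\langle e,\cdot\rangle$ on $S$. Every boundary point of $\operatorname{conv}S$ lies in some $\operatorname{conv}F_e$. If all $F_e$ were convex, $S$ would contain this boundary. Then either $\operatorname{conv}S$ has empty interior and $S$ is convex, or $\dim S\ge n-1$. Both are excluded, so some $F=F_e$ is nonconvex.

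A closed set in Euclidean space with unique nearest points is convex (Bunt–Motzkin). Hence some point of the supporting hyperplane has two nearest points $s\ne s'$ in $F$. Take that point as the origin. Write $y=(x,z)\in\mathbb R\times\mathbb R^{n-1}$, with $F\subset\{x=0\}$ and $S\subset\{x\le0\}$.

Rescale to unit noise. For small $\sigma$, this gives $\|s-s'\|>\sqrt{2\pi}\,(n+2)$. Nearest-point maps are monotone, so $\langle z,\Pi_Fz\rangle\ge\max\{\langle z,s\rangle,\langle z,s'\rangle\}$. With $\gamma$ the standard Gaussian density on $\mathbb R^{n-1}$, we obtain

$$\int\gamma(z)\langle z,\Pi_Fz\rangle\,dz\ge\frac{\|s-s'\|}{\sqrt{2\pi}}>n+2.\tag{4}$$

**The prior.** Let $u=(x,0)$, where $x$ has density $x_0x^{-2}$ on $[x_0,\infty)$. The marginal has the form $m(x,z)=k(x)\gamma(z)$. We claim that, for large $x_0$,

$$J(t):=\int_{\{d<t\}}\Delta m\ge0\qquad\text{for all }t>0.\tag{5}$$

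If $t\le x_0-\sqrt n$, every point of $\{d<t\}$ is farther than $\sqrt n$ from the support of the prior. Then (2) gives $\Delta m>0$ on this set.

Now let $t>x_0-\sqrt n$. The following estimates hold as $x_0\to\infty$, uniformly in such $t$, with $n$ and $S$ fixed. Let $\varphi_1$ be the standard normal density on $\mathbb R$. Then

$$k(x)=\int_{x_0}^\infty\frac{x_0}{v^{2}}\varphi_1(x-v)\,dv,\qquad k'(x)=\frac{\varphi_1(x-x_0)}{x_0}-2\int_{x_0}^\infty\frac{x_0}{v^{3}}\varphi_1(x-v)\,dv.$$

For $x\ge x_0-2\sqrt n$, these formulas give

$$k(x)\ge c_nx_0/x^2,\qquad -3/x\le k'(x)/k(x)\le C_n .$$

For the lower bound on $k'$, split the last integral at $v=0.8x$.

On $\|z\|\le t^{1/4}$, each vertical section of $\{d<t\}$ is an interval. Its lower end is below $-t/2$, and its upper end is the Lipschitz function

$$H_t(z)=\max_{(a,b)\in S}\Big[a+\sqrt{t^2-\|z-b\|^2}\Big]=t+O(t^{-1/2}).$$

Almost everywhere, $\nabla H_t=-(z-b)/\sqrt{t^2-\|z-b\|^2}$ at a maximizer. For fixed $z$, a maximizer minimizes $t|a|+\|z-b\|^2/2+o(1)$. Hence $t\nabla H_t\to\Pi_Fz-z$ almost everywhere, and $\|t\nabla H_t\|=O(1+\|z\|)$.

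The divergence theorem gives

$$J(t)=\int_{\|z\|\le t^{1/4}}\gamma(z)\big[k'(H_t)+k(H_t)\langle z,\nabla H_t\rangle\big]dz+O(e^{-\sqrt t/4}).$$

The remainder covers the lateral boundary and the Gaussian tails $\|z\|>t^{1/4}$ and $x<-t/2$. Since $k(H_t)=(1+o(1))k(t)$, dominated convergence yields

$$\frac{tJ(t)}{k(t)}\ge-3-(n-1)+\int\gamma(z)\langle z,\Pi_Fz\rangle\,dz-o(1).$$

This is positive by (4), which proves (5).

**The average risk.** Write $f_\lambda=Y-h(d)\nabla d$, where $h(t)=t\lambda(t)/(1+\lambda(t))\ge0$. If $f_\lambda$ is harmless, the triangle inequality gives $\int mh(d)^2\le4n$. Since $I(m)\le n$, the function $h(d)\|\nabla m\|$ is integrable. The average risk is

$$n+\int mh(d)^2+2\int h(d)\langle\nabla d,\nabla m\rangle.$$

If $h$ is bounded with bounded support, integration by parts and $\int\Delta m=0$ turn the last integral into $\int_0^\infty h(t)J(t)\,dt\ge0$. Truncation and dominated convergence give nonnegativity in general. Harmlessness therefore forces $\int mh(d)^2=0$. □

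### C.2 Reduction to Finite Priors

**Lemma 1.** *Let $b:\mathbb R^n\to[0,\infty)$. Suppose that $r(\pi)\le\int b\,d\pi$ for every finitely supported probability measure $\pi$. Then some learner satisfies $\operatorname{Risk}(u,f)\le b(u)$ for all $u$.*

*Proof.* For $u\in\mathbb R^n$ and $\alpha>0$, define

$$\mathcal K_{u,\alpha}=\{f\in L^2(N(0,\Sigma);\mathbb R^n):\operatorname{Risk}(u,f)\le b(u)+\alpha\}.$$

These sets are convex, and Fatou's lemma shows that they are closed. They are therefore weakly closed, and the bounded set $\mathcal K_{0,1}$ is weakly compact. It suffices to show that finite intersections are nonempty.

Fix $\alpha>0$ and a finite set $\Theta$ containing $0$. The vectors in $\mathbb R^\Theta$ that dominate some risk vector form a convex set. Suppose it misses the open set $\{v:v<b+\alpha\}$. Separation then gives a probability measure $\pi$ on $\Theta$ under which every learner with finite risks has average risk at least $\int b\,d\pi+\alpha$. The Bayes rule for $\pi$ is bounded, so this contradicts the hypothesis. □

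### C.3 Harmless Conversion

**Lemma 2 (Fisher information survives added mass).** *Let $\pi_1$ be a finitely supported probability measure on $B$, and let $\pi_0$ be any finitely supported finite measure. Put $m=\pi_1*\varphi$ and $M=(\pi_0+\pi_1)*\varphi$. Then*

$$I(M)\ge I(m)-\mathbb E(4LA-G)_+-Cn^{-2},$$

*where $A$, $G$, and the expectation refer to $\pi_1$.*

*Proof.* Center $B$ at the origin and put $\ell=\log(M/m)\ge0$. Since $I(m)\le T\le n$, we may assume that $I(M)\le n$.

**The ratio is rarely large.** Hardy's inequality states that $(n-2)^2\int\psi^2/\|x\|^2\le4\int\|\nabla\psi\|^2$. Applied to $\psi(x)=\sqrt{M(\Sigma x)}$, it gives

$$\mathbb E\frac{e^{\ell}}{\|\Sigma^{-1}Y\|^2}=\int\frac{M}{\|\Sigma^{-1}y\|^2}\le\frac{I(M)}{(n-2)^2}\le n.$$

Put $\beta=nD\operatorname{cond}\Sigma\ge3$, so that $L=20\log\beta$. We have $\mathbb E\|\Sigma^{-1}Y\|^2\le(\operatorname{cond}\Sigma)^2(D^2+n)$. Cauchy–Schwarz gives $\mathbb Ee^{\ell/2}\le\beta^2$, and Markov's inequality gives

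$$\mathbb P(\ell>L)\le\beta^{-8}.\tag{6}$$

**A weighted expansion.** Let $\kappa(t)=\min\{e^t,2\}$ on $[0,L]$ and $\kappa(t)=0$ for $t>L$. Let $K(t)=\int_0^t\kappa$. We use $0\le\kappa(t)\le e^t$, drop a square, and integrate by parts:

$$\begin{aligned}
I(M)&=\int me^\ell\,\|\Sigma\nabla\log m+\Sigma\nabla\ell\|^2\\
&\ge\int m\,\kappa(\ell)G+2\int\langle\Sigma^2\nabla m,\nabla K(\ell)\rangle
=\mathbb E\big[\kappa(\ell)G-2K(\ell)A\big].
\end{aligned}$$

Since $I(m)=\mathbb EG$, it follows that

$$I(M)-I(m)\ge\mathbb E\big[(\kappa(\ell)-1)G-2K(\ell)A\big].$$

On $[0,L]$ we have $0\le\kappa-1\le1$ and $0\le K\le2L(\kappa-1)$. Indeed, $K=\kappa-1$ up to $\log2$, and $\kappa-1=1$ afterwards. On the event $\{\ell\le L\}$, the integrand is thus at least

$$(\kappa(\ell)-1)(G-4LA_+)\ge-(4LA-G)_+ .$$

On $\{\ell>L\}$, the integrand is at least $-G-4L|A|$. Conditional Jensen gives $\mathbb EG^2\le3n^2$ and $\mathbb EA^2\le2n$. By (6) and Cauchy–Schwarz, this event costs at most $\beta^{-4}(\sqrt3\,n+4L\sqrt{2n})\le Cn^{-2}$. □

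*Proof of Theorem 2.* We first show that, in the setting of Lemma 2,

$$I(M)\ge I(m)-\varepsilon'r(\pi_1)-\zeta.\tag{7}$$

Here $(\varepsilon',\zeta)=(0,CL\|\Sigma\|_F)$ in case (a), and $(\varepsilon',\zeta)=(\varepsilon,Cn^{-2})$ in case (b).

In case (a), use $\mathbb E(4LA-G)_+\le4L\,\mathbb EZ_+\le3L\|\Sigma\|_F$ and $\|\Sigma\|_F\ge1$.

In case (b), put $a=12\|\Sigma\|_F\log n$, so that $4La=\varepsilon T$. Where $A>0$, identity (2) gives $G\ge(T-V)_+\ge\varepsilon(T-V)$. Hence, everywhere,

$$(4LA-G)_+\le\varepsilon V+4L(A-a)_+ .$$

The bound of Laurent & Massart (2000) implies $\mathbb P(Z>4\|\Sigma\|_Fx)\le e^{-x}$ for $x\ge1$. Therefore

$$4L\,\mathbb E(A-a)_+\le4L\,\mathbb E(Z-a)_+\le4Lan^{-3}\le n^{-2}.$$

Since $\mathbb EV=r(\pi_1)$, this proves (7).

Now set $b(u)=\min\{T,(1+\varepsilon')\operatorname{Risk}(u,f)+\zeta\}$ on $B$, and $b=T$ elsewhere. Split a finitely supported prior as $\pi=\pi_0+\pi_1$, where $\pi_1$ is its restriction to $\{b<T\}$. If $\pi_1=0$, then $r(\pi)\le\int b\,d\pi$ by (3). Otherwise rescale $\pi$ so that $|\pi_1|=1$. By (3) and (7),

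$$r(\pi)=T|\pi_0|+T-I(M)\le T|\pi_0|+(1+\varepsilon')r(\pi_1)+\zeta\le\int b\,d\pi .$$

Lemma 1 completes the proof. □

### C.4 The Lower Bound

*Proof of Theorem 3.* Write $Q=\|\xi\|^2$ and set

$$\tau=\min\{2\log D,\sqrt n\},\qquad K=n^3e^{\tau/2},\qquad W=n^4e^{\tau/4},\qquad z=(2\pi e)^{-n/2}.$$

Draw $N=\lfloor zW^n/n^2\rfloor$ independent uniform points $s_i$ from $[0,W]^n$. This cube lies in a ball of radius $D$. Let $\pi$ be uniform on the points and put $m=\pi*\varphi$.

**An unrestricted learner.** Output the nearest $s_i$ if it lies within $\sqrt n$ of $Y$, and output $Y$ otherwise. A ball of radius $\sqrt n$ has volume at most $1/z$, because $\varphi\ge z$ on it. Given $u=s_i$ and $\xi$, another point lies within $\sqrt n$ of $Y$ with probability at most $n^{-2}$. In that case the loss is at most $2Q+2n$. The risk at $s_i$ is therefore at most

$$\mathbb E[Q;Q>n]+e_i,\qquad e_i\ge0,\quad\mathbb Ee_i\le4/n,$$

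where the last expectation is over the points.

**Added mass.** Define

$$\pi_0=KW^{-n}\,\mathbf 1_{[-W/n,\,W+W/n]^n}*N(0,W^2n^{-4}I),\qquad m_0=\pi_0*\varphi .$$

Then $|\pi_0|\le e^2K\le e^2D^2$. Convexity of Fisher information gives $I(m_0)\le|\pi_0|\,n^5/W^2\le e^2$. For large $n$, Markov's inequality gives $m_0\ge KW^{-n}/2$ within distance $2\sqrt n$ of the cube.

Let $f$ satisfy $n-\operatorname{Risk}(\cdot,f)\ge-D^{-2}$. Applying (3) to $\pi+\pi_0$ yields

$$n-\int\operatorname{Risk}(u,f)\,d\pi\le I(m+m_0)+e^2.\tag{8}$$

**The remaining information.** Let $\mathcal A=\{x:n-\tau<\|x\|^2\le4n\}$. Split $\nabla m=g_1+g_2$, where

$$g_2(y)=N^{-1}\sum_i(\mathbf 1_{\mathcal A}\nabla\varphi)(y-s_i).$$

Cauchy–Schwarz gives

$$I(m+m_0)\le\int\frac{\|g_1\|^2}m+2\int\frac{\|g_2\|^2}{m_0}+2I(m_0)$$

and

$$\int\frac{\|g_1\|^2}m\le\mathbb E[Q;\xi\notin\mathcal A]\le\mathbb E[Q;Q\le n-\tau]+1 .$$

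On $\mathcal A$ we have $\varphi\le ze^{\tau/2}$. We separate the variance and the mean of $g_2$, and apply Young's convolution inequality to the mean:

$$\mathbb E\int\|g_2\|^2\le\frac{nze^{\tau/2}}N+nW^{-n}\le3KW^{-n}.$$

The function $g_2$ is supported within $2\sqrt n$ of the cube. Some realization of the points therefore satisfies

$$2\int\frac{\|g_2\|^2}{m_0}+\frac nN\sum_ie_i\le16 .$$

For this realization, (8) and the unrestricted learner give

$$\int\operatorname{Risk}(u,f)\,d\pi\ge\mathbb E[Q;Q>n-\tau]-C,\qquad r(\pi)\le\mathbb E[Q;Q>n]+1 .$$

The $\chi^2_n$ density is at least $c/\sqrt n$ on $[n-\sqrt n,n]$. The two bounds thus differ by at least $c\sqrt n\,\tau-C$. This proves the claim about Bayes risks in Sec. 4.2.

Finally, let $S=\{s_i:e_i\le1\}$. Then $\mathfrak M(S)\le\mathbb E[Q;Q>n]+1$. The discarded points have mass at most $16/n$, so they contribute at most $C$ to the average risk of $f$. Hence $\sup_S\operatorname{Risk}(\cdot,f)\ge\mathbb E[Q;Q>n-\tau]-C$. The theorem follows for large $n$. □

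### C.5 Arbitrary Baselines

*Proof of Theorem 4.* We apply Lemma 1 with $b$ equal to the stated minimum. Split a finitely supported probability measure as $\pi=\pi_0+\pi_1$, according to whether the first or the second term attains the minimum. If one part vanishes, the required bound follows from $f_0$ or $f_1$ alone, with $f_1$ defined below in part (a).

Otherwise put $a_i=|\pi_i|$, $m_i=\pi_i*\varphi$, $p_i=m_i/(m_0+m_1)$, and $\ell_i=-\log p_i$. Let $\bar u_i$ and $V_i$ be the posterior mean and variance under $\pi_i$. Write $\mathbb E_i$ for integration against $\pi_i(du)\varphi(\xi)\,d\xi$, a measure of mass $a_i$.

**Part (a).** Let $f_1(y)=\sum_j\omega_js_j$, with normalized weights $\omega_j\propto e^{-\|y-s_j\|^2/4}$. Put $v=\sum_j\omega_j\|s_j-f_1\|^2$. Differentiation gives $\operatorname{div}f_1=v/2$. As in Leung & Barron (2006), Stein's formula and the entropy bound for the weights give

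$$\operatorname{Risk}(u,f_1)=\mathbb E\sum_j\omega_j\|Y-s_j\|^2-n\le\min_j\|u-s_j\|^2+4\log N .$$

Consider the learner $p_0\bar u_0+p_1f_1$, and put $g=\bar u_0-f_1$. We have $m_1p_0=m_0p_1$ and $\nabla\ell_0=p_1(\bar u_1-\bar u_0)$. Expanding squares shows that the average risk of this learner exceeds $r(\pi_0)+\int\operatorname{Risk}(u,f_1)\,d\pi_1$ by

$$\Gamma=\int m_0p_1\big[2\langle g,\bar u_0-\bar u_1\rangle-\|g\|^2\big]=-2\,\mathbb E_0\langle\nabla\ell_0,u-f_1\rangle-\mathbb E_0\big[p_1\|g\|^2\big].$$

Gaussian integration by parts, applied to $\ell_0\,(u-f_1)$, gives

$$\Gamma=\mathbb E_0\big[\ell_0\big(2\langle\xi,f_1-u\rangle-v\big)-p_1\|g\|^2\big].$$

Let $\chi=\max_j\langle\xi,s_j-u\rangle_+/\|s_j-u\|$, with $0/0=0$. Then

$$\langle\xi,f_1-u\rangle\le\chi\sum_j\omega_j\|s_j-u\|\le\chi\big(\sqrt v+\|g\|+\|u-\bar u_0\|\big).$$

Put $X=\ell_0^2/p_1$. Since $p_1\le\min\{1,\ell_0\}$, we have $X\ge\max\{\ell_0,\ell_0^2\}$. Young's inequality on each of the three terms gives

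$$\Gamma\le\eta\,r(\pi_0)+\mathbb E_0\Big[\chi^2\Big(\ell_0+\frac{\ell_0^2}{p_1}+\frac{\ell_0^2}\eta\Big)\Big]\le\eta\,r(\pi_0)+\frac3\eta\,\mathbb E_0[\chi^2X].$$

Because $m_0=m_1p_0/p_1$,

$$\mathbb E_0X=\int m_1\frac{e^{-\ell_0}\ell_0^2}{(1-e^{-\ell_0})^2}\le a_1,\qquad\mathbb E_0X^2=\int m_1\frac{e^{-\ell_0}\ell_0^4}{(1-e^{-\ell_0})^3}\le Ca_1 .$$

For each $u$, a union bound gives $\mathbb P(\chi^2>x)\le Ne^{-x/2}$. With $t=2\log(12N/\eta^2)$, it follows that

$$\mathbb E_0[\chi^2X]\le t\,\mathbb E_0X+\tfrac12\mathbb E_0X^2+\tfrac12\mathbb E_0(\chi^2-t)_+^2\le(t+C)a_1+\tfrac13\eta^2a_0 .$$

Combining these bounds,

$$r(\pi)\le(1+\eta)r(\pi_0)+\eta a_0+\int\operatorname{Risk}(u,f_1)\,d\pi_1+\frac{3(t+C)}\eta a_1\le\int b\,d\pi .$$

**Part (b).** We have $\Delta\ell_i=V-V_i$. Integrating by parts twice and using (2) gives

$$r(\pi)-r(\pi_0)-r(\pi_1)=\sum_i\int m_i\Delta\ell_i=\mathbb E_0[\ell_0Z]+\mathbb E_1[\ell_1Z].\tag{9}$$

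For the first term, $\mathbb E_0[\ell_0+\ell_0^2/2]\le\mathbb E_0[e^{\ell_0}-1]=a_1$. By the tail bound in App. C.3, we can choose $t=C\sqrt n\log(n/\eta)\ge1$ with $\mathbb E(Z-t)_+^2\le\eta$. Then

$$\mathbb E_0[\ell_0Z]\le\mathbb E_0\big[t\ell_0+\tfrac12\ell_0^2+\tfrac12(Z-t)_+^2\big]\le ta_1+\eta/2 .$$

For the second term, $\mathbb E_1e^{\ell_1}=1$, so $\mathbb E_1(\ell_1-t')_+^2\le2e^{-t'}$. With $t'=2\log(4\sqrt n/\eta)$, Cauchy–Schwarz gives

$$\mathbb E_1[\ell_1Z]\le a_1t'\sqrt{2n}+\eta/2 .$$

The gap in (9) is thus at most $\eta a_0+Ca_1\sqrt n\log(n/\eta)$, which gives $r(\pi)\le\int b\,d\pi$. □

### C.6 Explicit Losses

*Proof of Theorem 5.* Put $k=(n-2)/2$, $d_j=\|y-s_j\|$, and $\psi=\sum_jw_jd_j^{-k}$. Then $f_{\rm soft}=y+2\nabla\log\psi$. The correction and its derivative have singularities of order $d_j^{-1}$ and $d_j^{-2}$, so Stein's formula applies for $n\ge3$. Since $\Delta d_j^{-k}=-k^2d_j^{-k-2}$,

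$$\operatorname{Risk}(u,f_{\rm soft})=n-(n-2)^2\,\mathbb E\,\frac{\sum_iw_id_i^{-k-2}}{\psi}.$$

By Jensen's inequality, the ratio is at least $\psi^{2/k}\ge w_j^{2/k}d_j^{-2}$.

The variable $d_j^2$ is distributed as $\chi^2_{n+2P}$, where $P$ is Poisson with mean $\Delta_j^2/2$. Hence

$$\mathbb Ed_j^{-2}=\mathbb E(n-2+2P)^{-1}\ge(n-2+\Delta_j^2)^{-1}.$$

This proves the first bound. The second follows from $w_j^{2/k}\ge1-(2/k)\log(1/w_j)$. □

*Proof of Theorem 6.* Center the ball at the origin. Write $m_s=\pi*N(0,sI)$, $m=m_1$, and $\ell=\log(M/m)$. The heat equation gives $\Delta M=-2m$. Since $m_s\ge s^{-n/2}m$ for $s\ge1$, integration over $1\le s\le1+1/n$ gives $\ell\ge-\log n-1/2$.

The functions $\log M$ and $\log m$, with their first two derivatives, grow at most polynomially. Stein's formula gives

$$\operatorname{Risk}(u,f_\pi)=n-\mathbb E\big[4m/M+\|\nabla\log M\|^2\big]<n.$$

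Since $\Delta\log M=-2m/M-\|\nabla\log M\|^2$, the risk is also at most $n+\mathbb E\,\Delta\log M$. We average over $\pi$ and use (2), (3), and $\int m\Delta\log m=-I(m)$:

$$\int\operatorname{Risk}(u,f_\pi)\,d\pi\le r(\pi)+\mathbb E[\ell Z]\le r(\pi)+\sqrt{2n\,\mathbb E\ell^2}.$$

It remains to bound the upper tail of $\ell$. The Gaussian mean of a radially decreasing function is largest when the Gaussian is centered. Therefore

$$\mathbb E\frac{e^\ell}{(1+\|Y\|^2)^2}=\int\frac{M}{(1+\|y\|^2)^2}\le\int_0^\infty\mathbb E(1+s\|\xi\|^2)^{-2}\,ds=\frac1{n-2}\le1 .$$

The positive part of $\ell-2\log(1+\|Y\|^2)$ thus has second moment at most $2$. Since $\mathbb E\|Y\|^2\le D^2+n$ and $x\mapsto\log^2(e+x)$ is concave, we obtain $\mathbb E\ell^2\le C\log^2(nD)$. □

## D LIMITATIONS

Theorems 2 and 4 prove existence and do not supply efficient algorithms. Their constants are not optimized, and Theorem 2(b) is informative only for large $n$. The explicit rules require a sum or an integral over solutions of the family, which can be expensive when there are many parameters. We report no experiments.

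All results assume Gaussian noise with known covariance and concern expected squared error in the coordinates that the data measure. They do not certify predictions in unobserved directions. Theorem 1 treats residuals measured in the prediction norm and weights that depend on the profiled misfit. It does not cover every tuning procedure.
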